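\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Rp}{\R_{\geq0}}
\newcommand{\Zp}{\mathbb{Z}_{\geq0}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\linf}{\ell^\infty}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ua}{\underline{\alpha}}
\newcommand{\oa}{\overline{\alpha}}
\DeclareMathOperator{\id}{id}

\title{A direct construction of discrete-time ISS Lyapunov functions for closed sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

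\begin{abstract}
We give a short, self-contained proof of the Lyapunov characterization of input-to-state stability with respect to a measurement function ($\omega$ISS) due to Noroozi, Geiselhart, Gr\"une, R\"uffer and Wirth. For a discrete-time system with continuous dynamics, $\omega$ISS is equivalent to global $\K$-boundedness together with the existence of a finite-step Lyapunov function in max, implication or dissipative form. One formula turns the $\omega$ISS estimate into a continuous Lyapunov function, without a stability margin, an auxiliary system or Sontag's $\KL$ lemma. The small-gain theorem for globally $\K$-bounded networks then follows by the pigeonhole principle. The original statements partly omit $\K$-boundedness. It is automatic for one-step max-form and dissipative-form estimates, and an example shows that it cannot be dropped for two or more steps.
\end{abstract}

\begin{IEEEkeywords}
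converse Lyapunov theorems, discrete-time systems, input-to-state stability, small-gain conditions
\end{IEEEkeywords}

\section{Introduction}

Input-to-state stability (ISS) is usually verified with a Lyapunov function, and for a network this function is assembled from estimates for the subsystems. Noroozi \emph{et al.}~\cite{NGGRW} developed this approach for discrete-time systems in a very general setting. The state is measured by a continuous function $\omega$ whose zero set may be unbounded, and Lyapunov functions need to decrease only after $M$ steps, an idea of Aeyels and Peuteman~\cite{AP}. Their central result \cite[Theorem~7]{NGGRW} characterizes $\omega$ISS by Lyapunov functions of three forms. Their small-gain theorem \cite[Theorem~10]{NGGRW} is derived from it.

The difficult part of the characterization is to produce a Lyapunov function from the stability estimate. In~\cite{NGGRW} this step is quoted from Tran \emph{et al.}~\cite{TKD}. The standard argument for it goes back to Sontag and Wang~\cite{SW95} and, in discrete time, to Jiang and Wang~\cite{JW01,JW02}; see also~\cite{GK}. One finds a stability margin, proves uniform asymptotic stability under all feedbacks within that margin, and applies a converse theorem for systems with disturbances. Recently, Bachmann and Mironchenko~\cite{BM} replaced the feedbacks by trajectory-dominated inputs, in continuous time. Their proof retains the margin and the reduction to uniform asymptotic stability, and it uses Sontag's $\KL$ lemma. The constructions of Gr\"une~\cite{Gr} and of Allan \emph{et al.}~\cite{ART} start instead from an estimate that discounts past inputs, and this stronger estimate has to be established first.

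We show that none of this preparation is needed. If $\gamma\in\Kinf$ is a gain in the $\omega$ISS estimate of a system with continuous dynamics, then
\begin{equation}\label{eq:V}
V(\xi):=\sup_{k,\,u}\ (2-2^{-k})\,\varphi\big(\omega(x(k,\xi,u)),\gamma(\norm u)\big),
\end{equation}
where
\[
\varphi(s,r):=\min\big\{s,\ 2\max\{s-r,0\}\big\},
\]
is a continuous max-form Lyapunov function with gain $4\gamma$. The supremum runs over all times and all bounded inputs. The input is compared with the state only at the \emph{final} time $k$, rather than along the trajectory, so the $\omega$ISS estimate applies as it stands. The decrease of $V$ then follows from a distinction of two cases. We do not obtain smoothness or Lipschitz continuity, which some of the cited constructions provide and which \cite{NGGRW} does not require.

Parts of~\eqref{eq:V} are familiar. Bounded increasing time weights are classical in converse theory; see, e.g.,~\cite{LSW}. Sontag and Wang~\cite{SW99} redefine an output as the largest excess of its future norm over $\gamma(\norm u)$. Chen \emph{et al.}~\cite{CMW} combine a weighted supremum with a cutoff for output-to-state stability, after a reduction to an asymptotic stability property. What we add is the use of the cutoff $\varphi$ at the final time. It is independent of $r$ when $r\le s/2$, and this yields the max-form directly.

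The other results on which \cite{NGGRW} relies are not needed either. The rescaling lemma from~\cite{JW02} is replaced by the textbook solution of Schr\"oder's equation~\cite{Ku}. The dissipative-form theorem from~\cite{GW} is replaced by the routine iteration of a max-form inequality; cf.~\cite[Propositions~13 and~16]{NMW}. For networks, \cite{NGGRW} follows~\cite{DRW} and quotes from~\cite{Ru10} the existence of a path along which the gain operator decreases strictly. We use the explicit non-strict path known from~\cite{KJ,Ru16} and observe that, with $\ell$ subsystems, it gives a strict decrease after $\ell M$ steps. No cited result enters our proofs.

One correction is necessary. As printed, Theorems~7 and~10 of~\cite{NGGRW} infer $\omega$ISS from max-form or dissipative-form $M$-step estimates alone. For $M\geq2$ this is false (Example~\ref{ex:K}). The missing hypothesis is global $\K$-boundedness, which is named in the discussion before \cite[Theorem~7]{NGGRW} and assumed in~\cite{NMW}. We add it only to those implications that fail without it, and prove all others as printed.

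Section~\ref{sec:not} fixes notation. The characterization is proved in Section~\ref{sec:lyap} and the small-gain theorem in Section~\ref{sec:net}. Section~\ref{sec:con} contains closing remarks.

\section{Notation}\label{sec:not}

We write $\N=\{1,2,\dots\}$, $|\cdot|$ for the Euclidean norm, and $e_i$ for the standard basis vectors. The space $\linf$ consists of the sequences $u\colon\Zp\to\R^m$ with $\norm u:=\sup_k|u(k)|<\infty$. A norm $\mu$ is monotonic if $\mu(y)\le\mu(z)$ whenever $0\le y\le z$ componentwise.

A continuous $\alpha\colon\Rp\to\Rp$ is positive definite if it vanishes exactly at $0$. It belongs to $\K$ if it is also strictly increasing, and to $\Kinf$ if it is moreover unbounded. A continuous $\beta\colon\Rp^2\to\Rp$ belongs to $\KL$ if each $\beta(\cdot,t)$ is in $\K$ and each $\beta(s,\cdot)$ is nonincreasing with limit $0$. Strict inequalities between such functions are meant on $(0,\infty)$, and $\alpha^j$ is the $j$th iterate. If $\alpha\in\Kinf$, $\alpha<\id$ and $s>0$, then
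\begin{equation}\label{eq:orbit}
\alpha^j(s)\downarrow0,\qquad \alpha^{-j}(s)\uparrow\infty\qquad(j\to\infty),
\end{equation}
because a finite positive limit would be a fixed point of $\alpha$.

\section{Lyapunov Functions for $\omega$ISS}\label{sec:lyap}

Let $g\colon\R^n\times\R^m\to\R^n$ be continuous, and let $x(\cdot,\xi,u)$ be the solution of
\begin{equation}\label{eq:sys}
x(k+1)=g(x(k),u(k)),\qquad x(0)=\xi .
\end{equation}
Fix a \emph{measurement function}, that is, a continuous map $\omega\colon\R^n\to\Rp$, for example the distance to a closed set. The following notions are those of~\cite{NGGRW}. All inequalities in them are required for all $\xi\in\R^n$, $v\in\R^m$, $u\in\linf$ and $k\in\Zp$.

\begin{definition}
System~\eqref{eq:sys} is \emph{$\omega$ISS} if, for some $\beta\in\KL$ and $\gamma\in\K$,
\begin{equation}\label{eq:iss}
\omega(x(k,\xi,u))\le\max\{\beta(\omega(\xi),k),\gamma(\norm u)\}.
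\end{equation}
The map $g$ is \emph{globally $\K$-bounded} if, for some $\kappa_1,\kappa_2\in\Kinf$,
\[
\omega(g(\xi,v))\le\kappa_1(\omega(\xi))+\kappa_2(|v|).
\]
\end{definition}

\begin{definition}
Let $M\in\N$, and let $V\colon\R^n\to\Rp$ be continuous with
\begin{equation}\label{eq:sand}
\ua(\omega(\xi))\le V(\xi)\le\oa(\omega(\xi))
\end{equation}
for some $\ua,\oa\in\Kinf$. Abbreviate $\xi^+:=x(M,\xi,u)$. Then $V$ is an \emph{$M$-step Lyapunov function} in \emph{max-form}, \emph{implication-form} or \emph{dissipative-form} if, respectively,
\begin{gather}
V(\xi^+)\le\max\{\alpha(V(\xi)),\gamma(\norm u)\},\label{eq:max}\\
V(\xi)\ge\gamma(\norm u)\ \Rightarrow\ V(\xi^+)\le V(\xi)-\alpha(V(\xi)),\label{eq:imp}\\
V(\xi^+)\le V(\xi)-\alpha(V(\xi))+\gamma(\norm u).\label{eq:diss}
\end{gather}
Here $\gamma\in\K$. In~\eqref{eq:imp} the function $\alpha$ is positive definite, while in~\eqref{eq:max} and~\eqref{eq:diss} it is in $\Kinf$ with $\alpha<\id$.
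\end{definition}

\begin{theorem}\label{thm:main}
Let $g$ be continuous, let $\omega$ be a measurement function, and let $M\in\N$ be arbitrary. Consider the following properties of~\eqref{eq:sys}.
\begin{enumerate}
\item[(i)] There is a max-form $M$-step Lyapunov function.
\item[(ii)] There is an implication-form $M$-step Lyapunov function, and $g$ is globally $\K$-bounded.
\item[(iii)] There is a dissipative-form $M$-step Lyapunov function.
\item[(iv)] The system is $\omega$ISS.
\end{enumerate}
Then $(iv)\Leftrightarrow(ii)\Rightarrow(i)\Leftrightarrow(iii)$. If $M=1$ or $g$ is globally $\K$-bounded, all four properties are equivalent.
\end{theorem}

\begin{proof}
Write (K) for global $\K$-boundedness. Step a) shows that $(iv)$ gives $(i)$ and (K). Under (K), steps b)--e) give $(i)\Rightarrow(iii)\Rightarrow(ii)\Rightarrow(i)\Rightarrow(iv)$. Steps b) and d) also give $(i)\Leftrightarrow(iii)$ without (K), and step f) treats $M=1$.

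\paragraph{The implication $(iv)\Rightarrow(i)$}
Enlarge $\beta$ and $\gamma$ in~\eqref{eq:iss} so that $\beta(s,0)\ge s$ and $\gamma\in\Kinf$. Taking $k=1$ gives (K) with $\kappa_1=\beta(\cdot,0)$ and $\kappa_2=\gamma$. Put $c_k:=2-2^{-k}\in[1,2)$ and
\[
T_k(\xi,u):=c_k\,\varphi\big(\omega(x(k,\xi,u)),\gamma(\norm u)\big),
\]
so that~\eqref{eq:V} reads $V(\xi)=\sup_{k,u}T_k(\xi,u)$. The cutoff satisfies $0\le\varphi(s,r)\le s$ and
\[
\varphi(s,r)=0\ \text{ if } s\le r,\qquad \varphi(s,r)=s\ \text{ if } s\ge2r.
\]

\emph{Bounds.} If $T_k(\xi,u)\neq0$, then $\omega(x(k,\xi,u))>\gamma(\norm u)$, so the maximum in~\eqref{eq:iss} equals its first entry. Hence in all cases
\begin{equation}\label{eq:T}
T_k(\xi,u)\le2\beta(\omega(\xi),k).
\end{equation}
As $T_0(\xi,0)=\omega(\xi)$, we get $\omega(\xi)\le V(\xi)\le2\beta(\omega(\xi),0)$, which is~\eqref{eq:sand}.

\emph{Continuity.} Let $B\subset\R^n$ be a closed ball and $R:=\max_B\omega$. By~\eqref{eq:iss}, terms with $\gamma(\norm u)>\beta(R,0)$ vanish on $B$. The other inputs take values in a fixed compact set, and $\omega(x(k,\xi,u))$ is continuous in $(\xi,u(0),\dots,u(k-1))$. Since $\varphi$ is Lipschitz, the functions $T_k(\cdot,u)$ with $k\le N$, $u\in\linf$ are equicontinuous on $B$. Their supremum is thus continuous on $B$, and by~\eqref{eq:T} it is within $2\beta(R,N)$ of $V$. Letting $N\to\infty$ shows that $V$ is continuous.

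\emph{Decrease.} Define
\[
\alpha(s):=\sup_{k\ge0}\ \min\Big\{\frac{c_k}{c_{k+1}}\,s,\ 2\beta(s,k)\Big\}.
\]
Each term is of class $\K$ and less than $\id$, and the terms tend to $0$ uniformly on bounded sets. So $\alpha$ is continuous and the supremum is attained, whence $\alpha\in\K$ and $\alpha<\id$. The term $k=0$ equals $2s/3$, so $\alpha\in\Kinf$.

Fix $\xi,v,k,u$. Put $\eta:=g(\xi,v)$, $\tilde u:=(v,u(0),u(1),\dots)$ and
\[
s:=\omega(x(k,\eta,u))=\omega(x(k+1,\xi,\tilde u)).
\]
If $s\le2\gamma(|v|)$, then $T_k(\eta,u)\le2s\le4\gamma(|v|)$. If $s>2\gamma(|v|)$, then
\[
\varphi(s,\gamma(\norm u))=\varphi(s,\gamma(\norm{\tilde u})),
\]
because either $\norm u=\norm{\tilde u}$, or $\norm u<\norm{\tilde u}=|v|$ and both sides equal $s$. In this case
\[
T_k(\eta,u)=\frac{c_k}{c_{k+1}}\,T_{k+1}(\xi,\tilde u)\le\alpha(V(\xi)),
\]
since $T_{k+1}(\xi,\tilde u)$ is at most $V(\xi)$ and, by~\eqref{eq:T} and $\omega\le V$, at most $2\beta(V(\xi),k)$. Taking the supremum over $k$ and $u$ gives
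\begin{equation}\label{eq:one}
V(g(\xi,v))\le\max\{\alpha(V(\xi)),4\gamma(|v|)\}.
\end{equation}
As $\alpha<\id$, iteration yields~\eqref{eq:max} with gain $4\gamma$ for every $M$.

\paragraph{The implication $(i)\Rightarrow(iii)$}
Let $V$ satisfy~\eqref{eq:max}. By~\eqref{eq:orbit}, the intervals $[\alpha^{j+1}(1),\alpha^j(1)]$, $j\in\mathbb Z$, tile $(0,\infty)$. Let $\rho$ be the increasing affine map of $[\alpha(1),1]$ onto $[\frac12,1]$. Extend it by $\rho(0):=0$ and
\[
\rho(\alpha^j(s)):=2^{-j}\rho(s),\qquad s\in[\alpha(1),1],\ j\in\mathbb Z.
\]
The values agree at common endpoints, so $\rho\in\Kinf$ and $\rho\circ\alpha=\rho/2$. Thus $W:=\rho\circ V$ has bounds of type~\eqref{eq:sand}, and
\begin{equation}\label{eq:half}
W(\xi^+)\le\max\{\tfrac12W(\xi),\rho(\gamma(\norm u))\}.
\end{equation}
Bounding the maximum by the sum gives~\eqref{eq:diss} with rate $\id/2$.

\paragraph{The implication $(iii)\Rightarrow(ii)$ under \textup{(K)}}
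Inequality~\eqref{eq:diss} implies~\eqref{eq:imp} with rate $\alpha/2$ and gain $\alpha^{-1}\circ(2\gamma)$.

\paragraph{The implications $(ii)\Rightarrow(i)$ and $(iii)\Rightarrow(i)$}
Under (K), any $V$ with~\eqref{eq:sand} obeys $V(g(\xi,v))\le\kappa(\max\{V(\xi),|v|\})$, where $\kappa:=\id+\oa\circ(\kappa_1\circ\ua^{-1}+\kappa_2)$. Since $\kappa\ge\id$, induction gives, with $\theta:=\kappa^M$,
\begin{equation}\label{eq:short}
V(x(j,\xi,u))\le\theta(\max\{V(\xi),\norm u\}),\quad 0\le j\le M.
\end{equation}
Now let $V$ satisfy~\eqref{eq:imp}. The function $a(s):=\max_{0\le t\le s}(t-\alpha(t))$ is continuous and nondecreasing, with $a(0)=0$ and $a<\id$. Hence $\hat\alpha:=(a+\id)/2$ is in $\Kinf$, and $a\le\hat\alpha<\id$. If $V(\xi)\ge\gamma(\norm u)$, then $V(\xi^+)\le\hat\alpha(V(\xi))$. Otherwise, \eqref{eq:short} with $j=M$ gives $V(\xi^+)\le\theta(\max\{\gamma(\norm u),\norm u\})$. This proves $(i)$.

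The argument also applies under $(iii)$ without (K). Indeed, \eqref{eq:diss} gives an inequality~\eqref{eq:imp} as in c), and it gives the case $j=M$ of~\eqref{eq:short} with $\theta=\id+\gamma$.

\paragraph{The implication $(i)\Rightarrow(iv)$ under \textup{(K)}}
Write $k=qM+j$ with $0\le j<M$. Use~\eqref{eq:short} for the first $j$ steps, and then~\eqref{eq:max} $q$ times with the shifted inputs. As $\alpha<\id$,
\[
V(x(k,\xi,u))\le\max\{\alpha^q(\theta(V(\xi))),\theta(\norm u),\gamma(\norm u)\}.
\]
So~\eqref{eq:iss} holds with the gain $\ua^{-1}\circ\max\{\theta,\gamma\}$ and
\[
\beta(s,k):=\ua^{-1}\circ\alpha^{\lfloor k/M\rfloor}\circ\theta\circ\oa(s).
\]
Interpolated linearly in $k$, this function is in $\KL$ by~\eqref{eq:orbit}.

\paragraph{The case $M=1$}
Here~\eqref{eq:max} and~\eqref{eq:diss} each imply $V(g(\xi,v))\le V(\xi)+\gamma(|v|)$, where we may take $\gamma\in\Kinf$. Then (K) holds with $\kappa_1=\ua^{-1}\circ(2\oa)$ and $\kappa_2=\ua^{-1}\circ(2\gamma)$.
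\end{proof}

\begin{remark}
By~\eqref{eq:one} and~\eqref{eq:half}, an $\omega$ISS system has one function $W$ that serves in all three forms and for all $M$. Continuity of $g$ and $\omega$ was used only to prove continuity of $V$.
\end{remark}

The implications from $(i)$ and $(iii)$ to $(ii)$ and $(iv)$ appear in \cite[Theorem~7]{NGGRW} without the proviso in Theorem~\ref{thm:main}. All four fail for every $M\ge2$.

\begin{example}\label{ex:K}
On $\R^2$ let $g(\xi,v):=(\xi_1\xi_2,0)$ and $\omega(\xi):=|\xi_1|$. Every solution is zero from time $2$ on. Hence $V=\omega$ satisfies~\eqref{eq:max} and~\eqref{eq:diss} for all $M\ge2$. However, $\xi=(1,t)$ has $\omega(\xi)=1$ and $\omega(g(\xi,0))=|t|$. So $g$ is not globally $\K$-bounded, and neither $(ii)$ nor $(iv)$ holds.
\end{example}

\section{Small-Gain Conditions for Networks}\label{sec:net}

Split the state of~\eqref{eq:sys} as $x=(x_1,\dots,x_\ell)$ with $x_i\in\R^{n_i}$. Given measurement functions $\omega_i$ on $\R^{n_i}$ and a monotonic norm $\mu$ on $\R^\ell$, let
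\[
\omega(\xi):=\mu(\omega_1(\xi_1),\dots,\omega_\ell(\xi_\ell)).
\]

\begin{assumption}\label{ass}
There are $M\in\N$, continuous $W_i\colon\R^{n_i}\to\Rp$, and functions $\ua_i,\oa_i\in\Kinf$, $\gamma_{ij}\in\Kinf\cup\{0\}$, $\gamma_u\in\K$ such that $\ua_i\circ\omega_i\le W_i\le\oa_i\circ\omega_i$ and
\begin{equation}\label{eq:sub}
W_i(x_i(M,\xi,u))\le\max\big\{\max_j\gamma_{ij}(W_j(\xi_j)),\gamma_u(\norm u)\big\}
\end{equation}
for all $i$, $\xi$ and $u$. Moreover, for $1\le r\le\ell$ and all $i_1,\dots,i_r$,
\begin{equation}\label{eq:cyc}
\gamma_{i_1i_2}\circ\gamma_{i_2i_3}\circ\dots\circ\gamma_{i_ri_1}<\id.
\end{equation}
\end{assumption}

The separate input gains allowed in~\cite{NGGRW} are covered by taking a common upper bound $\gamma_u$.

\begin{theorem}\label{thm:sg}
Under Assumption~\ref{ass}, system~\eqref{eq:sys} has a max-form $\ell M$-step Lyapunov function. It is $\omega$ISS if and only if $g$ is globally $\K$-bounded, and this is always the case when $M=1$.
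\end{theorem}

\begin{proof}
Call $p=(i_0,\dots,i_r)$ a \emph{walk} of length $r$ from $i_0$ to $i_r$ if all factors of
\[
\gamma_p:=\gamma_{i_0i_1}\circ\dots\circ\gamma_{i_{r-1}i_r}
\]
are nonzero. For $r=0$ put $\gamma_p:=\id$. Let $\sigma_i\in\Kinf$ be the maximum of $\gamma_p$ over the finitely many walks from $i$ of length less than $\ell$. A walk of length at least $\ell$ repeats an index among $i_0,\dots,i_\ell$. Deleting the cycle between the two occurrences shortens the walk and, by~\eqref{eq:cyc}, strictly increases $\gamma_p$. Therefore
\begin{equation}\label{eq:walk}
\gamma_p<\sigma_i\quad\text{for each walk $p$ from $i$ of length at least $\ell$.}
\end{equation}
Let $\alpha$ be the maximum of $\id/2$ and of the finitely many functions $\sigma_i^{-1}\circ\gamma_p$, where $1\le i\le\ell$ and $p$ is a walk from $i$ with length in $[\ell,2\ell)$. Then $\alpha\in\Kinf$ and $\alpha<\id$. Set
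\[
V(\xi):=\max_i\sigma_i^{-1}(W_i(\xi_i)).
\]
This function is continuous. It satisfies~\eqref{eq:sand} because $\mu$ is equivalent to the maximum norm.

Applying~\eqref{eq:sub} $\ell$ times bounds $W_i(x_i(\ell M,\xi,u))$ by a maximum of terms of two kinds. The first are $\gamma_p(\gamma_u(\norm u))$, with $p$ a walk from $i$ of length less than $\ell$. They are at most $\sigma_i(\gamma_u(\norm u))$. The second are $\gamma_p(W_j(\xi_j))$, with $p$ a walk from $i$ to $j$ of length $\ell$. Here $W_j(\xi_j)\le\sigma_j(V(\xi))=\gamma_q(V(\xi))$ for some walk $q$ from $j$ of length less than $\ell$. Joining $p$ and $q$ shows that these terms are at most $\sigma_i(\alpha(V(\xi)))$. Hence
\[
V(x(\ell M,\xi,u))\le\max\{\alpha(V(\xi)),\gamma_u(\norm u)\},
\]
and Theorem~\ref{thm:main} gives the stated equivalence.

Finally, $\sigma_i\ge\id$, and $\gamma_{ij}\circ\sigma_j\le\sigma_i$ by the definition of $\sigma_i$ and~\eqref{eq:walk}. For $M=1$, \eqref{eq:sub} thus gives
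\begin{equation}\label{eq:weak}
V(g(\xi,v))\le\max\{V(\xi),\gamma_u(|v|)\},
\end{equation}
and $g$ is globally $\K$-bounded as in step f) above.
\end{proof}

For $M\ge2$, uncoupled copies of Example~\ref{ex:K} satisfy Assumption~\ref{ass} with all $\gamma_{ij}=0$ but are not $\omega$ISS. So $\K$-boundedness has to be added to \cite[Theorem~10]{NGGRW} as well.

For completeness we include the partial converse \cite[Theorem~11]{NGGRW}. Its short proof is the one given there; we only adjust the normalization of the constant $c$.

\begin{proposition}\label{prop:rev}
Let $V$ satisfy~\eqref{eq:sand} and the one-step version of~\eqref{eq:max}. Suppose that $c\geq1$ and $\hat M\in\N$ satisfy $\alpha^{\hat M}<\ua\circ(\id/c)\circ\oa^{-1}$ and
\begin{equation}\label{eq:c}
\mu(z)\le c\max_i\mu(e_i)z_i\qquad\text{for all }z\in\Rp^\ell.
\end{equation}
Then Assumption~\ref{ass} holds with $M=\hat M$ and $W_i=\mu(e_i)\omega_i$.
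\end{proposition}

\begin{proof}
By monotonicity and~\eqref{eq:c}, $W_i(\xi_i)\le\omega(\xi)\le c\max_jW_j(\xi_j)$. Iterating~\eqref{eq:max} therefore gives~\eqref{eq:sub} with $\gamma_u=\ua^{-1}\circ\gamma$ and all $\gamma_{ij}$ equal to $\ua^{-1}\circ\alpha^{\hat M}\circ\oa\circ(c\id)$. This function is less than $\id$, so~\eqref{eq:cyc} holds.
\end{proof}

\begin{remark}
In place of~\eqref{eq:c}, \cite{NGGRW} assumes $\mu(z)\le c\max_i|z_i|$. This implies~\eqref{eq:c} if all $\mu(e_i)\ge1$, as for the $p$-norms, but it does not suffice in general. Take three scalar subsystems with $\omega_1=\omega_2=|\cdot|$, $\omega_3=0$, $\mu(z)=\frac13\sum_i|z_i|$ and
\[
g(\xi,v)=\tfrac23(|\xi_1|+|\xi_2|)\,(\cos^2\xi_3,\sin^2\xi_3,0).
\]
The hypotheses in~\cite{NGGRW} hold with $V=\omega$, $\alpha=\frac23\id$ and $c=\hat M=1$. Suppose Assumption~\ref{ass} held with $M=1$. By~\eqref{eq:weak}, $g(\cdot,0)$ would map the product of the sets $B_i:=\{W_i\le\sigma_i(1)\}$ into itself. Here $B_3=\R$, and $b_i:=\max_{t\in B_i}|t|$ is finite and positive for $i=1,2$. Choosing $\xi_3=0$ and $\xi_3=\pi/2$ gives $b_i\ge\frac23(b_1+b_2)$ for $i=1,2$, which is impossible.
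\end{remark}

\section{Conclusions and Outlook}\label{sec:con}

For continuous discrete-time dynamics, formula~\eqref{eq:V} leads from the $\omega$ISS estimate directly to a continuous max-form Lyapunov function. The rest of the characterization, and the small-gain theorem for globally $\K$-bounded networks, require only rescaling, iteration and the deletion of cycles. Since $\omega$ is only assumed continuous, the formula also covers applications considered in~\cite{NGGRW}, such as partial ISS, where $\omega(\xi)=|\xi_1|$, and incremental stability, where $\omega(\xi,\zeta)=|\xi-\zeta|$ on two copies of a system.

The proof of~\eqref{eq:one} rests on the concatenation of inputs and makes no use of the structure of the state space. It would be interesting to know whether a version of~\eqref{eq:V} also gives the Lipschitz continuous Lyapunov functions of~\cite{BM} in continuous time.

\end{document}
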